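# Acceptability-Based Distortion and the Norm of the Issue Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that voters and candidates are points of $\mathbb R^d$ with the $\ell_p$ distance, and that each voter accepts the candidates in a ball around her. A deterministic rule sees only the voters' rankings and tries to elect the most widely accepted candidate. Its acceptability-based distortion is its worst-case shortfall, as a fraction of the electorate. In general metric spaces the shortfall of every rule approaches 1 as the number of candidates grows. We ask whether bounded dimension prevents this.

We show that the optimal distortion is below 1 in every dimension if and only if $p$ is $1$, $\infty$, or an even integer. Its gap to 1 is exactly $\frac1{2d}$ for $p=\infty$, is $\Theta(1/d)$ for each fixed even $p$, and lies between $2^{-d}$ and $2^{1-d}$ for $p=1$. Ranked Pairs and Schulze's rule provide all these guarantees. For every other $p>1$ the optimal distortion equals 1 already in dimension $\lfloor p/2\rfloor+4$, and in dimension 3 when $1<p<2$, even if all the balls have the same radius. The reason is that these spaces of fixed dimension contain Condorcet's cyclic profile for every number of candidates.

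## 1 Introduction

In a spatial election, voters and candidates are points of an *issue space*, and voters prefer nearer candidates. A voting rule receives the resulting rankings but not the points, so it may miss the best candidate. *Distortion* measures how much it can lose in this way.

Usually the best candidate is taken to be the one with the least total distance to the voters. For deterministic rules the choice of the normed space then plays no role: the optimal distortion is at least 3 on the line [2] and at most 3 in every metric space [10]. Pierczyński and Skowron [15] proposed a different goal. Each voter accepts the candidates in a ball around her, and the best candidate is the one accepted most often. The *acceptability-based distortion* (*ab-distortion*) is the worst-case difference between the fractions of voters who accept the best candidate and the winner. They proved that its optimal value is $1-\frac1s$ when the Smith set has $s\ge2$ members. Hence no rule has a nontrivial guarantee that is independent of the number of candidates.

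Their lower bound places the candidates on a simplex in $\mathbb R^{s-1}$, so it needs a new issue for each new candidate. Yet spatial models usually have few issues. This leads to our question: *does a bounded number of issues keep the optimal ab-distortion away from 1?* For the Euclidean distance, a classical centerpoint argument shows that it does. One might expect the same for all $\ell_p$ distances. They all give convex preferences, and by Greenberg's theorem [11] some point of the space is then not defeated by any majority larger than $\frac d{d+1}$. That point need not be a candidate, however, and the expectation turns out to be false.

Our first main result is that bounded dimension gives no guarantee when $1<p<\infty$ is not an even integer. Let
$$d_p=\begin{cases}3&\text{for }1<p<2,\\ \lfloor p/2\rfloor+4&\text{for }p>2.\end{cases}$$
For such $p$ and every $m$, each deterministic rule has ab-distortion at least $1-\frac1m$ on some instance in $\ell_p^{d_p}$ with $m$ candidates. For example, in $\mathbb R^3$ the optimal ab-distortion is $\frac34$ for $p=2$ and $1$ for $p=1.99$.

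Our second main result concerns the Manhattan distance. Here a guarantee exists, but it is exponentially weak in the dimension, and we determine its gap to 1 within a factor of two. For the remaining exponents the gap is inversely linear in the dimension. Table 1 collects the bounds.

| Norm on $\mathbb R^d$ | Every deterministic rule | Ranked Pairs and Schulze's rule |
|---|---|---|
| $p=2$ | $\ge 1-\frac1{d+1}$ | $\le 1-\frac1{d+1}$ |
| $p=4,6,8,\dots$ | $\ge 1-\frac1{d+1}$ | $\le 1-\frac1{(p-1)d+1}$ |
| $p=\infty$ | $\ge 1-\frac1{2d}$ | $\le 1-\frac1{2d}$ |
| $p=1$ | $\ge 1-2^{1-d}$ | $\le 1-2^{-d}$ |
| any other $p>1$, with $d\ge d_p$ | $1$ | $1$ |

*Table 1: The ab-distortion in $\ell_p^d$, for unrestricted numbers of voters and candidates. The lower bounds hold even with a common radius and no ties. The upper bounds allow individual radii and arbitrary ties. The first row follows from [15] and the classical argument. To our knowledge the other rows are new.*

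## 2 Preliminaries

For $1\le p\le\infty$, the space $\ell_p^d$ is $\mathbb R^d$ with the norm $\|\cdot\|_p$. We write $x[t]$ for coordinate $t$ of $x$, and we compare vectors coordinatewise. The expression $\mathbf 1[E]$ is 1 if $E$ holds and 0 otherwise.

### 2.1 The Spatial Model

An *instance* in a normed space $X$ has $n$ voters and a set $C$ of $m$ candidates. Voter $i$ has a position $x_i\in X$ and a radius $r_i$, and candidate $c$ has a position $y_c\in X$. Voter $i$ *accepts* $c$ if $\|x_i-y_c\|\le r_i$. Every voter must accept at least one candidate. We let $A(c)$ be the set of voters who accept $c$.

As in [15], an instance is *globally consistent* if all the radii are equal. It is *tie-free* if no voter is equally far from two candidates.

### 2.2 Profiles and Voting Rules

A *profile* gives each voter a strict ranking of $C$. It is *induced* by an instance if each voter ranks nearer candidates above farther ones. Each voter may break ties in her own way. We let $P(a,b)$ be the set of voters who rank $a$ above $b$.

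A *rule* maps each profile to one winner. Thus all rules in this paper are deterministic and ranking-based. A rule is *immune* if, whenever it elects $w$ and $|P(c,w)|>n/2$, there are candidates $w=a_0,a_1,\dots,a_r=c$ such that
$$|P(a_{s-1},a_s)|\ge|P(c,w)|\qquad\text{for }s=1,\dots,r .$$
Ranked Pairs and Schulze's rule are immune ([15, proof of Theorem 4.3]; see also [12, Lemma 2.2]). We use no other property of these rules.

### 2.3 Measuring Acceptability

The ab-distortion of a rule $\varphi$ on an instance $I$ is
$$D_I(\varphi)=\max_{\pi}\ \frac{\max_{c\in C}|A(c)|-|A(\varphi(\pi))|}{n},$$
where $\pi$ ranges over the profiles induced by $I$. Let $D_X(\varphi)$ be the supremum of $D_I(\varphi)$ over all instances in $X$. The *optimal ab-distortion* of $X$ is $D(X)=\inf_\varphi D_X(\varphi)$. In particular, the rule may be tailored to the space.

## 3 Norms That Limit the AB-Distortion

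We begin with the positive results. All proofs are in the appendix. The idea is to find a single ordering of the candidates in which every comparison has the support of a fixed share of the voters.

**Definition 3.1.** A function $f\colon C\to\mathbb R$ is *$q$-representative* for an instance if, for all $a,b\in C$:

1. if $f(a)\ge f(b)$, then at least $n/q$ voters are at least as far from $a$ as from $b$;
2. if $f(a)>f(b)$, then at least $n/q$ voters are strictly farther from $a$ than from $b$.

A rule benefits from such a function without having to know it.

**Lemma 3.2.** *Let $I$ have a $q$-representative function, where $q\ge2$. Then the relation "more than $(1-\frac1q)n$ voters are strictly closer to $a$ than to $b$" is acyclic, and $D_I(\varphi)\le1-\frac1q$ for every immune rule $\varphi$.*

For a polyhedral norm, we obtain a representative function by spreading the voters evenly over the facets of the unit ball.

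**Theorem 3.3.** *If the unit ball of $X$ is a polytope with $F$ facets, then every instance in $X$ has an $F$-representative function. Hence $D_X(\varphi)\le1-\frac1F$ for every immune rule $\varphi$.*

We have $F=2d$ for $\ell_\infty^d$ and $F=2^d$ for $\ell_1^d$. For even $p$, comparisons of distances become linear in a space of higher dimension, where we can take a centerpoint.

**Theorem 3.4.** *Let $p$ be an even integer and let $q=(p-1)d+1$. Every instance in $\ell_p^d$ has a $q$-representative function. Hence $D_{\ell_p^d}(\varphi)\le1-\frac1q$ for every immune rule $\varphi$.*

## 4 Lower Bounds on the AB-Distortion

The *cyclic profile* of size $m$ has $m$ voters and $m$ candidates, and voter $i$ has the ranking
$$c_i\succ c_{i+1}\succ\dots\succ c_m\succ c_1\succ\dots\succ c_{i-1}.$$
We want to realize it in few dimensions and with a common radius.

**Definition 4.1.** A real $m\times m$ matrix $K$ is *cyclic* if for every $i$,
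$$K(i,i)<K(i,i+1)<\dots<K(i,m)<K(i,1)<\dots<K(i,i-1).$$
It is *balanced* if for some $R$ we have $K(i,j)<R$ whenever $j\ge i$, and $K(i,j)>R$ whenever $j<i$. A *balanced $m$-cycle* in $X$ consists of points $x_1,\dots,x_m,y_1,\dots,y_m$ for which the matrix $\|x_i-y_j\|$ is cyclic and balanced.

Both properties survive small perturbations. The basic example of a matrix that has both is
$$T(i,j)=\mathbf 1[j<i]+\frac jm .$$
Its first term is a step whose location depends on the voter. Its second term is a slow drift shared by all the voters.

The next lemma isolates the symmetry argument of [15, Theorem 4.1].

**Lemma 4.2.** *If $X$ contains a balanced $m$-cycle, then for every rule $\varphi$ there is a globally consistent, tie-free instance $I$ in $X$, with $m$ voters and $m$ candidates, such that $D_I(\varphi)=1-\frac1m$.*

### 4.1 Exponents That Are Not Even

**Theorem 4.3.** *Let $1<p<\infty$, where $p$ is not an even integer. Then $\ell_p^{d_p}$ contains a balanced $m$-cycle for every $m\ge2$. Hence $D(\ell_p^d)=1$ for all $d\ge d_p$.*

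The difficulty is that the step in $T$ has rank $m-1$, and we must produce it with a fixed number of coordinates. Consider a voter at $v>0$ and a candidate at $c>0$ on one axis. Expand $|v-c|^p$ in powers of $v$, and subtract the finitely many terms of degree less than $p$. Each subtracted term has rank one, and a further coordinate can simulate it. When $v\gg c$, the remainder is close to $v^p$. When $v\ll c$, it is close to a smaller multiple of $v^p$, unless $p$ is even. So if voters and candidates alternate at rapidly growing scales, each voter sees a step at her own scale.

In the cyclic profile all candidates belong to the Smith set. Thus in these spaces the lower bound $1-\frac1s$ of [15] holds for every size $s\ge2$ of the Smith set, with no growth in the dimension.

### 4.2 The Manhattan Distance

For $p=1$, one coordinate cannot simulate an arbitrary term of rank one, and Theorem 3.3 rules out cycles of unbounded size. Still, each new coordinate lets us double the size of the cycle.

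**Theorem 4.4.** *For every $d\ge2$, the space $\ell_1^d$ contains a balanced $2^{d-1}$-cycle. Hence $1-2^{1-d}\le D(\ell_1^d)\le1-2^{-d}$.*

We place the candidates along a path that is monotone in every coordinate. Each step of the path favors one voter and treats all the others equally. To double the construction, we put two copies of it end to end. While the path crosses one copy, all the voters of the other copy are affected in the same way, so one new coordinate is enough to compensate them.

### 4.3 The Remaining Norms

For the maximum norm, Theorem 3.3 is exact.

**Proposition 4.5.** *The space $\ell_\infty^d$ contains a balanced $2d$-cycle. Hence $D(\ell_\infty^d)=1-\frac1{2d}$.*

Since $\ell_1^2$ and $\ell_\infty^2$ are isometric, this also gives $D(\ell_1^2)=\frac34$. For even exponents we adapt the simplex construction of [15].

**Proposition 4.6.** *For $1<p<\infty$, the space $\ell_p^d$ contains a balanced $(d+1)$-cycle. Hence $D(\ell_p^d)\ge1-\frac1{d+1}$.*

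Theorems 3.3, 3.4 and 4.3 together answer our question.

**Corollary 4.7.** *Let $1\le p\le\infty$. Then $D(\ell_p^d)<1$ for all $d$ if and only if $p$ is $1$, $\infty$, or an even integer.*

The results also have a consequence that does not involve acceptability.

**Corollary 4.8.** *For $m\ge2$, let $\delta_p(m)$ be the least $d$ such that a tie-free instance in $\ell_p^d$ induces the cyclic profile of size $m$. Then:*

1. *$\frac{m-1}{p-1}\le\delta_p(m)\le m-1$ for even $p$;*
2. *$\delta_\infty(m)=\lceil m/2\rceil$;*
3. *$\lceil\log_2m\rceil\le\delta_1(m)\le\lceil\log_2m\rceil+1$;*
4. *$\delta_p(m)\le d_p$ for every other $p>1$.*

## 5 Related Work

Distortion goes back to Procaccia and Rosenschein [16], and its metric form to Anshelevich et al. [2]. The closest work to ours is that of Pierczyński and Skowron [15]. We take from it the definition of ab-distortion, the use of immune rules, and the argument behind Lemma 4.2. Later work on approvals in metric spaces, such as [3, 9], studies the total distance. Our guarantees for Ranked Pairs and Schulze's rule concern acceptability only: Kempe [12] showed that their distance-based distortion in general metric spaces is $\Theta(\sqrt m)$.

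Supermajorities in spatial models have a long history. Greenberg [11] obtained the threshold $\frac d{d+1}$ for convex, continuous preferences over a compact convex set of alternatives. Theorem 4.3 shows that for finite sets of alternatives no threshold below 1 suffices, even in $\ell_p^3$ with $1<p<2$. For Euclidean preferences, the fact that large majorities move the outcome towards a central point is classical; see Kramer [13] and Caplin and Nalebuff [5]. Theorem 3.4 combines this idea with a linearization of even powers that is familiar from work on equilateral sets [1]. The minimizer in the proof of Theorem 3.3 is a tropical median, whose even-splitting property appears in Comăneci and Joswig [7].

Another line of work asks which profiles a given space can represent. Bogomolnaia and Laslier [4] showed that the cyclic profile needs $m-1$ Euclidean dimensions, which is the case $p=2$ of Corollary 4.8. Embeddings of arbitrary profiles under other norms are given in [6, 14, 18]. For $m$ voters and $m$ candidates they use a number of dimensions linear in $m$. Escoffier, Spanjaard and Tydrichová [8] showed that at most $2d$ candidates can be ranked last in $\ell_\infty^d$, and at most $2^d$ in $\ell_1^d$. This already gives the lower bounds in items 2 and 3 of Corollary 4.8. Theorem 3.3 shows that the same two numbers bound supermajority cycles in arbitrary profiles.

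## 6 Conclusion

Whether few issues help a ranking-based rule to find a widely accepted candidate depends on the norm. For even exponents and for the maximum norm, the optimal ab-distortion stays below 1 by an amount inversely linear in the dimension. For the Manhattan distance this amount is exponentially small. For all other exponents it is zero from dimension $d_p$ on. Ranked Pairs and Schulze's rule achieve all our positive bounds without knowing the norm or the dimension.

Several questions remain open. We have determined $1-D(\ell_p^d)$ only within a factor of two for $p=1$, and within a factor of $p-1$ for even $p$. For the exponents of Theorem 4.3 we do not know $D(\ell_p^d)$ when $2\le d<d_p$. For $1<p<2$ this leaves only the plane. Finally, the instances of Theorem 4.3 use coordinates of very different magnitudes, and it would be interesting to know what bounded precision guarantees.

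## A Deferred Proofs

### A.1 Proof of Lemma 3.2

**Lemma 3.2.** *Let $I$ have a $q$-representative function, where $q\ge2$. Then the relation "more than $(1-\frac1q)n$ voters are strictly closer to $a$ than to $b$" is acyclic, and $D_I(\varphi)\le1-\frac1q$ for every immune rule $\varphi$.*

*Proof.* Let $f$ be the function and put $Q=(1-\frac1q)n$, so that $Q\ge n/2$. If more than $Q$ voters are strictly closer to $a$ than to $b$, then fewer than $n/q$ are at least as far from $a$ as from $b$. Condition 1 gives $f(a)<f(b)$. This proves acyclicity.

Now let $\varphi$ elect $w$ in an induced profile, and suppose that $|A(c)|-|A(w)|>Q$. More than $Q$ voters accept $c$ but not $w$, and they are all strictly closer to $c$. Therefore $f(c)<f(w)$ and $|P(c,w)|>Q$.

By immunity there are candidates $w=a_0,\dots,a_r=c$ with $|P(a_{s-1},a_s)|>Q$ for all $s$. Hence fewer than $n/q$ voters are strictly farther from $a_{s-1}$ than from $a_s$. Condition 2 gives $f(a_{s-1})\le f(a_s)$. It follows that $f(w)\le f(c)$, a contradiction. ∎

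### A.2 Proof of Theorem 3.3

**Theorem 3.3.** *If the unit ball of $X$ is a polytope with $F$ facets, then every instance in $X$ has an $F$-representative function. Hence $D_X(\varphi)\le1-\frac1F$ for every immune rule $\varphi$.*

*Proof.* Write the norm as $\|z\|=\max_{1\le s\le F}\langle u_s,z\rangle$. For $\beta\in\mathbb R^F$ define
$$\Psi(\beta)=\sum_{i=1}^n\max_s\big(\beta_s-\langle u_s,x_i\rangle\big)-\frac nF\sum_s\beta_s .$$
This function is continuous, and it does not change when a constant is added to all coordinates of $\beta$. On the hyperplane $\sum_s\beta_s=0$ it is at least $n\max_s\beta_s$ minus a constant, so it tends to infinity as $\beta$ grows. Hence it has a global minimizer $\beta$, which we fix. Put
$$h(i)=\max_s\big(\beta_s-\langle u_s,x_i\rangle\big),\qquad f(c)=\max_s\big(\langle u_s,y_c\rangle-\beta_s\big).$$

Let $N_s$ be the set of voters $i$ for whom the index $s$ attains the maximum in $h(i)$. Raising $\beta_s$ by a sufficiently small $\varepsilon>0$ changes $\Psi$ by $\varepsilon(|N_s|-n/F)$. By minimality, $|N_s|\ge n/F$ for every $s$.

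For every voter $i$ and candidate $c$ we have
$$\|y_c-x_i\|=\max_s\Big(\big(\langle u_s,y_c\rangle-\beta_s\big)+\big(\beta_s-\langle u_s,x_i\rangle\big)\Big)\le f(c)+h(i).$$
Fix $a,b\in C$, and let $s$ attain the maximum in $f(a)$. For $c=a$ and $i\in N_s$, the inequality above is an equality. Thus every $i\in N_s$ satisfies
$$\|y_a-x_i\|-\|y_b-x_i\|\ge f(a)-f(b).$$
This gives both conditions of Definition 3.1, and Lemma 3.2 gives the bound. ∎

### A.3 Proof of Theorem 3.4

We use the centerpoint theorem [17]. For any $n$ points of $\mathbb R^k$, counted with multiplicity, there is a point $z$ such that every closed half-space containing $z$ contains at least $\frac n{k+1}$ of them.

**Theorem 3.4.** *Let $p$ be an even integer and let $q=(p-1)d+1$. Every instance in $\ell_p^d$ has a $q$-representative function. Hence $D_{\ell_p^d}(\varphi)\le1-\frac1q$ for every immune rule $\varphi$.*

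*Proof.* Let $\Phi(x)\in\mathbb R^{(p-1)d}$ list the numbers $x[t]^k$ for $1\le t\le d$ and $1\le k\le p-1$. Since $p$ is even, the binomial formula gives
$$\|x-y_c\|_p^p=\|x\|_p^p+g_c(\Phi(x))$$
for an affine function $g_c$. Let $z$ be a centerpoint of $\Phi(x_1),\dots,\Phi(x_n)$, and put $f(c)=g_c(z)$.

For $a,b\in C$, consider the set $\{u: g_a(u)-g_b(u)\ge f(a)-f(b)\}$. It contains $z$, and it is a closed half-space or the whole space. So at least $n/q$ voters satisfy
$$\|x_i-y_a\|_p^p-\|x_i-y_b\|_p^p\ge f(a)-f(b).$$
This gives both conditions of Definition 3.1, and Lemma 3.2 gives the bound. ∎

### A.4 Proof of Lemma 4.2

**Lemma 4.2.** *If $X$ contains a balanced $m$-cycle, then for every rule $\varphi$ there is a globally consistent, tie-free instance $I$ in $X$, with $m$ voters and $m$ candidates, such that $D_I(\varphi)=1-\frac1m$.*

*Proof.* Suppose that $\varphi$ elects $c_k$ in the cyclic profile. Place voter $i$ at $x_{i-k+1}$ and candidate $c_j$ at $y_{j-k+1}$, with indices modulo $m$. Give every voter the radius $R$ from Definition 4.1.

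Shifting the names of the voters and of the candidates by the same amount does not change the cyclic profile. So this instance is tie-free and induces exactly that profile. The winner is at $y_1$, and only the voter at $x_1$ accepts it. All voters accept the candidate at $y_m$. ∎

### A.5 Proof of Theorem 4.3

Fix $1<p<\infty$ and $m\ge2$. Call an $m\times m$ matrix *$k$-attainable* if it is a limit of matrices of the form
$$\|x_i-y_j\|_p^p+\alpha_i+\beta_j,\qquad x_i,y_j\in\mathbb R^k,\quad\alpha_i,\beta_j\in\mathbb R .$$
Adding a term that depends only on $i$, or only on $j$, preserves $k$-attainability.

**Lemma A.1.**

1. *The sum of a $k$-attainable matrix and a $k'$-attainable matrix is $(k+k')$-attainable.*
2. *Every matrix of the form $(a_ib_j)$ is $1$-attainable.*
3. *If some cyclic matrix is $k$-attainable, then $\ell_p^{k+1}$ contains a balanced $m$-cycle.*

*Proof.* For part 1, concatenate the coordinates.

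For part 2, put $b_j'=-\frac{b_j}{p(p-1)}$, and take $x_i=L+L^{1-p/2}a_i$ and $y_j=L^{1-p/2}b'_j$. As $L\to\infty$,
$$\begin{aligned}|x_i-y_j|^p&=L^p\big(1+L^{-p/2}(a_i-b_j')\big)^p\\&=L^p+pL^{p/2}(a_i-b_j')+\tfrac{p(p-1)}2(a_i-b_j')^2+O(L^{-p/2}).\end{aligned}$$
After removing the terms that depend on at most one index, we are left with $-p(p-1)a_ib_j'+o(1)=a_ib_j+o(1)$.

For part 3, recall that being cyclic is an open condition. Hence some matrix $K(i,j)=\|x_i-y_j\|_p^p+\alpha_i+\beta_j$, with points in $\mathbb R^k$, is cyclic. Changing the numbers $\alpha_i$ keeps it cyclic, so we may assume that $K(i,m)=0$ for all $i$. Then $K(i,j)\le0$ for $j\ge i$ and $K(i,j)>0$ for $j<i$, so $K$ is balanced.

Append the coordinate $L+\frac{\alpha_i}{pL^{p-1}}$ to $x_i$, and the coordinate $-\frac{\beta_j}{pL^{p-1}}$ to $y_j$. For large $L$, the new coordinate adds
$$L^p\Big(1+\frac{\alpha_i+\beta_j}{pL^p}\Big)^p=L^p+\alpha_i+\beta_j+O(L^{-p})$$
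to the $p$-th power of the distance. The $p$-th powers of the new distances are therefore $L^p+K(i,j)+o(1)$. For large $L$ they form a cyclic and balanced matrix, and so do the distances. ∎

**Theorem 4.3.** *Let $1<p<\infty$, where $p$ is not an even integer. Then $\ell_p^{d_p}$ contains a balanced $m$-cycle for every $m\ge2$. Hence $D(\ell_p^d)=1$ for all $d\ge d_p$.*

*Proof.* The second claim follows from the first and Lemma 4.2, because $\ell_p^d$ contains $\ell_p^{d_p}$. By Lemma A.1, it suffices to find a cyclic matrix that is $(d_p-1)$-attainable. In this proof $v_i$ and $c_j$ denote positive reals.

**Case 1: $1<p<2$.** For $v,c>0$ define
$$G(v,c)=|v-c|^p-c^p+pvc^{p-1}.$$
We need two estimates, both of which use $p<2$.

- (a) For fixed $v$ and $c\to\infty$, Taylor's formula gives $G(v,c)=O(c^{p-2})$, which tends to 0.
- (b) For fixed $c$ and $v\to\infty$, we have $|v-c|^p=v^p+O(v^{p-1})$. Hence $G(v,c)=v^p+pc^{p-1}v+o(v)$.

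We choose $v_1,c_1,v_2,c_2,\dots,v_m,c_m$ in this order, keeping $c_1<c_2<\cdots$. Start with $v_1=1$. Given $v_1,\dots,v_j$, use (a) to choose $c_j$ so large that
$$|G(v_i,c_j)|<\frac1{2m}\qquad\text{for all }i\le j .$$
Given $c_1<\dots<c_{i-1}$, use (b) to choose $v_i$ so large that
$$2<G(v_i,c_1)<G(v_i,c_2)<\dots<G(v_i,c_{i-1}).$$

Let $K(i,j)=G(v_i,c_j)+\frac jm$, and consider row $i$. The entries with $j\ge i$ differ from $\frac jm$ by less than $\frac1{2m}$, so they increase strictly and are below 2. The entries with $j<i$ increase strictly and are above 2. Thus $K$ is cyclic.

The term $|v_i-c_j|^p$ takes one coordinate. The term $pv_ic_j^{p-1}$ is 1-attainable by Lemma A.1. The remaining terms depend only on $j$. So $K$ is 2-attainable, as required.

**Case 2: $p>2$.** Let $h=\lfloor p/2\rfloor$. Since $p$ is not an even integer, $2h<p<2h+2$. For $v,c>0$ define
$$G(v,c)=\frac{|v-c|^p+|v+c|^p}2-\sum_{k=0}^h\binom p{2k}v^{2k}c^{p-2k},$$
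where the binomial coefficients are the generalized ones. Then $G(v,c)=v^pg(v/c)$, with
$$g(s)=s^{-p}\left(\frac{|1-s|^p+|1+s|^p}2-\sum_{k=0}^h\binom p{2k}s^{2k}\right).$$
As $s\to0^+$, the odd terms of the two binomial series cancel, and the expression in parentheses is $O(s^{2h+2})$. Since $p<2h+2$, we get $g(s)\to0$. As $s\to\infty$, the sum is $O(s^{2h})=o(s^p)$, so $g(s)\to1$.

Take $v_i=B^{2i-1}$ and $c_j=B^{2j}$ for a large $B>1$. The ratio $v_i/c_j$ is at least $B$ when $j<i$, and at most $1/B$ when $j\ge i$. Define
$$K(i,j)=G(v_i,c_j)+v_i^p\cdot\frac jm .$$
As $B\to\infty$, we have
$$\frac{K(i,j)}{v_i^p}=g(v_i/c_j)+\frac jm\ \longrightarrow\ T(i,j).$$
Multiplying a row by a positive number preserves the order of its entries. So $K$ is cyclic for some large $B$, which we now fix.

It remains to count coordinates. The two terms $\frac12|v_i\mp c_j|^p$ take one coordinate each, with voters at $2^{-1/p}v_i$ and candidates at $\pm2^{-1/p}c_j$. The summand with $k=0$ depends only on $j$. The other $h$ summands and the term $v_i^p\cdot\frac jm$ are 1-attainable by Lemma A.1. So $K$ is $(h+3)$-attainable, and $h+3=d_p-1$. ∎

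### A.6 Proof of Theorem 4.4

We first construct the monotone path.

**Lemma A.2.** *Let $k\ge0$ and $m=2^k$. There are points $x_1,\dots,x_m,y_1,\dots,y_m\in\mathbb R^k$ and reals $b_2,\dots,b_m$ such that:*

1. *$0=y_1\le y_2\le\dots\le y_m$, and $0\le x_i\le y_m$ for all $i$;*
2. *$\|x_i-y_j\|_1-\|x_i-y_{j-1}\|_1=b_j-2\cdot\mathbf 1[i=j]$ for all $i$ and all $j\ge2$.*

*Proof.* Say that a step of the path *favors* a voter if the distances to all the other voters change by the same amount, and her distance changes by 2 less. Condition 2 says that the step from $y_{j-1}$ to $y_j$ favors voter $j$.

We use induction on $k$. For $k=0$ there are no steps and the claim is trivial. Given the points for $k$, put
$$v=y_m,\qquad L_j=\|y_j-y_{j-1}\|_1,\qquad H=\sum_{j=2}^mL_j .$$
Condition 2 for $i=1$ and the triangle inequality give $|b_j|\le L_j$.

In $\mathbb R^{k+1}$ we use two groups of $m$ voters:

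- the first group is at $(x_1,H+1),(x_2,H),\dots,(x_m,H)$;
- the second group is at $(v+x_1,0),\dots,(v+x_m,0)$.

The path starts at the origin and has three phases. In the first two, its last coordinate rises from $0$ to $H$. In this range, a rise by $\delta$ contributes $-\delta$ to each distance to the first group and $+\delta$ to each distance to the second.

*Phase 1.* For $j=2,\dots,m$, move the first $k$ coordinates from $y_{j-1}$ to $y_j$, and raise the last one by $\frac{L_j+b_j}2\ge0$. For voter $i$ of the first group, the first $k$ coordinates contribute $b_j-2\cdot\mathbf 1[i=j]$. For the second group they contribute $-L_j$, because $y_{j-1}\le y_j\le v+x_i$. So every distance changes by $\frac{b_j-L_j}2$, except that the distance to voter $j$ of the first group changes by 2 less.

*Phase 2.* For $j=2,\dots,m$, move the first $k$ coordinates from $v+y_{j-1}$ to $v+y_j$, and raise the last one by $\frac{L_j-b_j}2\ge0$. For the first group, the first $k$ coordinates contribute $+L_j$, because $x_i\le v+y_{j-1}\le v+y_j$. For voter $i$ of the second group they contribute $b_j-2\cdot\mathbf 1[i=j]$. So every distance changes by $\frac{b_j+L_j}2$, except that the distance to voter $j$ of the second group changes by 2 less.

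*Phase 3.* The rises so far sum to $H$. In one final step, raise the last coordinate to $H+1$. The distance to $(x_1,H+1)$ falls by 1, and all the other distances grow by 1.

The path is monotone and ends at $(2v,H+1)$, and all the voters lie between its two ends. Its $2m-1$ steps favor $2m-1$ different voters. Give the number 1 to the remaining voter, who is at $(v+x_1,0)$. Number the others $2,\dots,2m$ in the order in which they are favored. Both conditions now hold. ∎

For example, for $k=2$ the path is $(0,0),(1,1),(2,1),(2,2)$, and the voters are at $(1,0),(1,1),(2,0),(0,2)$.

**Theorem 4.4.** *For every $d\ge2$, the space $\ell_1^d$ contains a balanced $2^{d-1}$-cycle. Hence $1-2^{1-d}\le D(\ell_1^d)\le1-2^{-d}$.*

*Proof.* Apply Lemma A.2 with $k=d-1$. Sum condition 2 over the steps from $y_1$ to $y_j$, and use the identity $-\mathbf 1[2\le i\le j]=\mathbf 1[j<i]-\mathbf 1[i\ge2]$. We get
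$$\|x_i-y_j\|_1=\alpha_i+\beta_j+2\cdot\mathbf 1[j<i],$$
where $\alpha_i=\|x_i\|_1-2\cdot\mathbf 1[i\ge2]$ and $\beta_j=\sum_{s=2}^jb_s$.

Choose $M$ larger than all $\alpha_i$ and $\beta_j$. Append the negative coordinate $\alpha_i-M$ to $x_i$, and the positive coordinate $M-\beta_j+\frac{2j}m$ to $y_j$. The new distances equal $2M+2T(i,j)$, so the points form a balanced $2^{d-1}$-cycle. The bounds follow from Lemma 4.2 and Theorem 3.3. ∎

### A.7 Proof of Proposition 4.5

**Proposition 4.5.** *The space $\ell_\infty^d$ contains a balanced $2d$-cycle. Hence $D(\ell_\infty^d)=1-\frac1{2d}$.*

*Proof.* Let $m=2d$. For $M>0$, define $u_M\colon\mathbb Z\to\mathbb R$ by $u_M(k)=M+k$ for $0\le k<d$, and $u_M(k+d)=-u_M(k)$ for all $k$. This function has period $m$. For $1\le i,j\le m$ and $1\le t\le d$, put
$$x_i[t]=u_{m+i}(t-i),\qquad y_j[t]=-u_m(j-1-t).$$
The expression for $x_i[t]-y_j[t]$ changes sign when $t$ is replaced by $t+d$. Therefore
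$$\|x_i-y_j\|_\infty=\max\big\{u_{m+i}(k)+u_m(k'):\ 0\le k,k'<m,\ \ k+k'\equiv r \pmod m\big\},$$
where $r\in\{0,\dots,m-1\}$ is the residue of $j-i-1$.

A pair with $k,k'<d$ occurs in this maximum exactly when $r\le m-2$, that is, when $j\ne i$. Every such pair has $k+k'=r$ and gives the value $2m+i+r$. Every other pair gives at most $i+d-1<2m$. It follows that
$$\|x_i-y_i\|_\infty<2m,\qquad \|x_i-y_j\|_\infty=\begin{cases}2m+j-1&\text{for }j>i,\\3m+j-1&\text{for }j<i.\end{cases}$$
This matrix is cyclic, and it is balanced with $R=3m-\frac12$. Lemma 4.2 and Theorem 3.3 give the value of $D(\ell_\infty^d)$. ∎

### A.8 Proof of Proposition 4.6

**Proposition 4.6.** *For $1<p<\infty$, the space $\ell_p^d$ contains a balanced $(d+1)$-cycle. Hence $D(\ell_p^d)\ge1-\frac1{d+1}$.*

*Proof.* Let $m=d+1$. Let $y_1,\dots,y_d$ be the standard basis vectors, and let $y_m=-d^{-1/p}(1,\dots,1)$. All these points have norm 1. For fixed $z$ and $\varepsilon\to0$, differentiation gives
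$$\|y_j-\varepsilon z\|_p=1+\varepsilon\rho_j(z)+o(\varepsilon),$$
where $\rho_j(z)=-z[j]$ for $j\le d$, and $\rho_m(z)=d^{1/p-1}\sum_tz[t]$. As $z$ varies, the vector $\rho(z)$ covers the hyperplane
$$W=\{\rho\in\mathbb R^m:\ \rho_1+\dots+\rho_d+d^{1-1/p}\rho_m=0\}.$$

We build a cyclic and balanced matrix $K$ whose rows lie in $W$. For $i\ge2$, put $K(i,j)=j-m-1$ when $j\ge i$, and $K(i,j)=\theta_ij$ when $j<i$. The entries of the first kind are negative and the coefficients defining $W$ are positive, so some $\theta_i>0$ puts the row in $W$. Choose $R$ with $0<R<\min_i\theta_i$. For the first row, put $K(1,j)=\eta(j-\gamma)$. Here $\gamma$ is chosen to put the row in $W$, and $\eta>0$ is small enough that all its entries are below $R$.

Take $z_i$ such that $\rho(z_i)$ is row $i$ of $K$, and let $x_i=\varepsilon z_i$. The distances equal $1+\varepsilon(K(i,j)+o(1))$, so for small $\varepsilon>0$ the points form a balanced $m$-cycle. Lemma 4.2 gives the bound. ∎

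### A.9 Proof of Corollary 4.8

*Proof.* Deleting the last row and the last column of a cyclic matrix leaves a cyclic matrix. Hence the four upper bounds follow from Proposition 4.6, Proposition 4.5, Theorem 4.4 and Theorem 4.3, respectively.

For the lower bounds, take a tie-free instance that induces the cyclic profile. For every $j$, exactly $m-1$ of its $m$ voters are strictly closer to $c_j$ than to $c_{j+1}$, with indices modulo $m$. If the instance has a $q$-representative function, the acyclicity in Lemma 3.2 forces $m\le q$. By Theorems 3.3 and 3.4 we may take $q=(p-1)d+1$ for even $p$, $q=2d$ for $p=\infty$, and $q=2^d$ for $p=1$. ∎
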